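\documentclass[10pt,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ppp}{\mathcal{P}}
\newcommand{\vvv}{\mathcal{V}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\rank}{\mathsf{rk}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\cR}{\mathrm{red}}
\newcommand{\cB}{\mathrm{blue}}
\newcommand{\cG}{\mathrm{green}}

\begin{document}

\title{2-Dimensional Non-Euclidean Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preference profile with $m$ alternatives and $n$ voters has genus at most $g$ if voters and alternatives can be placed in an edge-weighted graph on the orientable surface of genus $g$ so that each voter ranks the alternatives by shortest-path distance. Equivalently, the surface may carry any Riemannian metric.
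We ask how the genus grows with $m$ and $n$.
Three voters or four alternatives always give genus zero, and neither number can be raised.
For fixed $n\ge 4$, there are $(m!)^{1+2n/3}2^{O(m)}$ profiles of genus zero, and a uniformly random profile has genus $m^{1-3/n+o(1)}$ with high probability.
The largest number of different preference orders in a profile of genus at most $g$ is $\min\{m!,(g+1)^2 2^m\}\cdot 2^{o(m)}$.
The least genus that suffices for all profiles with $m$ alternatives is $\sqrt{m!/2^m}\cdot 2^{o(m)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a spatial model of preferences, voters and alternatives are points, and each voter likes an alternative more the closer it is~\cite{Coombs,BL}.
The Euclidean plane is the usual setting for drawing such a model, but it can express little.
Bogomolnaia and Laslier~\cite{BL} show that it accommodates every profile with two voters or three alternatives, but not every profile with three voters and eight alternatives.
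Bulteau and Chen~\cite{BC} give explicit embeddings for the first two cases and verify by computer that three voters and seven alternatives always fit.
Peters~\cite{Peters} and Dvo\v{r}\'ak et al.~\cite{DKPS} study the recognition problem.
Moreover, $m$ points in the plane induce only $O(m^4)$ preference orders, and this is tight~\cite{GT}.
For a fixed number $n\ge2$ of voters, the two-voter result and Warren's bound on sign patterns~\cite{Warren} show that $(m!)^2 2^{O(m)}$ of the $(m!)^n$ profiles fit.

\emph{Which of these limits arise because the plane is flat, and which because it is two-dimensional?}
To separate the two causes, we keep the surface and let its metric be arbitrary.
This is the situation of voters who rank facilities by travel time in a road network, as in voting on networks~\cite{HT}.
If a profile still does not fit, we add handles, which play the role of bridges, and we call the least number of handles the \emph{genus} of the profile.

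We know of no earlier study of this parameter.
Skala~\cite{Skala} shows that $m$ sites in a tree induce at most $\binom m2+1$ orders, and Carbonero et al.~\cite{Carbonero} count orders on the round sphere.
Work on planar graphs has concentrated on balls, which correspond to top segments of preference orders.
Balls have VC-dimension at most four~\cite{CEV,BT}, and finer counts are given by Joret and Rambaud~\cite{JR} and by Browne and Chang~\cite{BrCh}.
Such counts do not determine the number of whole orders.
For example, the interleavings of three lists of equal length have only $O(m^3)$ top segments, but there are about $3^m$ of them, which we show is too many for any fixed surface.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Euclidean plane & Any metric, genus $0$\\\hline
Voters that fit for every $m$ & $2$ & $3$\\
Alternatives that fit for every $n$ & $3$ & $4$\\
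Number of profiles, $n\ge3$ fixed & $(m!)^{2}\,2^{O(m)}$ & $(m!)^{1+2n/3}\,2^{O(m)}$\\
Most different orders in one profile & $\Theta(m^4)$ & $2^m\,m^{O(1)}$
\end{tabular}
\caption{Flat and curved two-dimensional models. The right column is proved in this paper. Exponents written with $O(\cdot)$ or $o(\cdot)$ may have either sign.}
\label{tab:overview}
\end{table}

Table~\ref{tab:overview} compares the two models.
Curvature adds just one voter and one alternative to the range in which everything fits, but beyond that range it changes the picture entirely.
In the Euclidean plane, each voter after the second multiplies the number of profiles by only $2^{O(m)}$.
With curvature, each voter after the third multiplies it by about $(m!)^{2/3}$.
The number of orders that can coexist becomes exponential, with base exactly two.
Handles then help quadratically: genus $g$ allows $\min\{m!,(g+1)^22^m\}$ orders, up to a factor $2^{o(m)}$.
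The upper bound comes from a structural fact.
At genus $g$, half of the voters can be covered by $O(m^8(g+1)^2)$ groups, each of which satisfies the ``never best'' case of Sen's value restriction~\cite{Sen}.

Section~\ref{sec:defi} sets up the model, and Section~\ref{sec:small} treats three voters and four alternatives.
Section~\ref{sec:voters} fixes the number of voters, counts the profiles of genus zero, and finds the genus of a random profile up to a logarithmic factor.
Sections~\ref{sec:upper} and~\ref{sec:lower} bound the number of orders from above and below.
Section~\ref{sec:conclude} lists what remains open.

\section{Definitions and notations}\label{sec:defi}

Write $[t]\coloneqq\{1,\dots,t\}$.
A \emph{profile} $\ppp$ consists of a set $\aaa$ of $m$ alternatives, a set $\vvv$ of $n$ voters, and a strict linear order $\succ_x$ on $\aaa$ for each voter $x$.
Different voters may have the same order.
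The \emph{rank} $\rank_x(a)$ is the number of alternatives that $x$ prefers to $a$.
A \emph{network} is a finite connected undirected graph with positive edge lengths, and $d$ denotes its shortest-path distance.
The closed orientable surface of genus $g$ is $\Sigma_g$.

\begin{definition}[Genus of a profile]
A network \emph{represents} $\ppp$ if the voters and alternatives can be placed at its vertices so that, for all $x\in\vvv$ and $a,b\in\aaa$,
\[ a\succ_x b \quad\text{if and only if}\quad d(x,a)<d(x,b). \]
The \emph{genus} $\gamma(\ppp)$ is the least $g$ such that a network embedded in $\Sigma_g$ represents $\ppp$.
A profile of genus zero is \emph{planar}.
\end{definition}

Riemannian metrics on $\Sigma_g$ give the same notion.
The union of one shortest geodesic for each voter--alternative pair is an embedded network with the same voter--alternative distances.
Conversely, the distances of an embedded network are approximated by a metric that has the given lengths along thin strips around the edges and is very large elsewhere.
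Approximation suffices because preferences are strict.

We use three standard facts; see~\cite{MT} for graphs on surfaces.
\begin{itemize}
\item[(F1)] Adding an edge raises the genus of a graph by at most one, and the genus of a disjoint union is at most the sum of the genera.
Hence, if the voters can be split into $s$ profiles of genus at most $g$, then $\gamma(\ppp)\le s(g+m)$.
To see this, join a new vertex for each alternative to its $s$ copies by very long edges of equal length.
\item[(F2)] If a graph on $\Sigma_g$ has a $K_{3,t}$ minor, then $t\le 4g+2$, by Euler's formula.
\item[(F3)] If $w$ lies on a shortest path from $x$ to $a$, then $d(w,a)-d(w,b)\le d(x,a)-d(x,b)$ for every $b$.
In particular, if $a\succ_x b$ and $b\succ_y a$, then shortest paths from $x$ to $a$ and from $y$ to $b$ are disjoint.
\end{itemize}

Our constructions let shortest paths cross without creating shortcuts, by means of the following observation.

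\begin{lemma}\label{lem:pot}
Let the edges of a finite graph be directed and colored from a set of at least two colors.
Suppose that each color $c$ has a real function $F_c$ on the vertices such that every edge $u\to v$ of color $c$ satisfies
\begin{equation}\label{eq:pot}
F_c(v)-F_c(u)>|F_{c'}(v)-F_{c'}(u)|\qquad\text{for all } c'\ne c .
\end{equation}
Give this edge the length $F_c(v)-F_c(u)$.
Then undirected distances satisfy $d(x,z)\ge F_c(z)-F_c(x)$, with equality if and only if a directed path of color $c$ leads from $x$ to $z$.
\end{lemma}
\begin{proof}
A step along an edge increases $F_c$ by at most the length of the edge.
Equality holds exactly for forward steps along edges of color $c$.
\end{proof}

\section{Small planar preference profiles}\label{sec:small}

In this section and the next, $\vvv=[n]$.
Bulteau and Chen~\cite{BC} place two voters far away, so that each of them reads one coordinate of the alternatives.
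We place $n$ voters far away in $n$ directions and use the freedom of the metric twice.
A pendant edge adds the same amount to all distances to one alternative, which provides a third coordinate.
Small changes of the edge lengths then let every voter break her ties independently.

A \emph{grading} of $\ppp$ is a map $\vect c\colon\aaa\to\mathbb Q^n$ such that $c_i(a)<c_i(b)$ implies $a\succ_i b$.
A vector is \emph{quadratic} if it equals $(p(1),\dots,p(n))$ for a rational polynomial $p$ of degree at most two.

\begin{lemma}\label{lem:sheet}
Let $n\ge3$ and let $\vect c$ be a grading of $\ppp$.
Suppose that $\aaa$ is partitioned into $s$ classes such that $\vect c(a)-\vect c(b)$ is nonzero and quadratic whenever $a\neq b$ lie in the same class.
Then $\gamma(\ppp)\le n(s-1)$.
\end{lemma}
\begin{proof}
Fix $\theta>0$ with $\theta^2$ irrational.
Put $w_i\coloneqq\theta^2+i^2$ and $\vect u_i\coloneqq(\theta^2-i^2,\,2\theta i)/w_i$.
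The $\vect u_i$ are distinct unit vectors in the open upper half-plane, so no two are parallel.
For $p(t)=k_0+k_1t+k_2t^2$, let
\[
\vect x(p)\coloneqq\Bigl(\frac{k_0/\theta^2-k_2}{2},\ \frac{k_1}{2\theta}\Bigr),\qquad
h(p)\coloneqq\frac{k_0/\theta^2+k_2}{2}.
\]
Then $h(p)+\langle\vect x(p),\vect u_i\rangle=p(i)/w_i$, and $\vect x$ is injective on rational polynomials.

Consider one class, and write $c_i(a)=z_i+p_a(i)$ with $z_i$ independent of $a$.
The points $\vect x_a\coloneqq\vect x(p_a)$ are distinct.
From each of them, draw a ray of color $i$ in direction $-\vect u_i$, for every $i$.
Let $W$ consist of the points $\vect x_a$ and all intersection points of rays of different colors.
Join consecutive points of $W$ on each ray, and join the last point on each ray of color $i$ to a new vertex $v_i$.
Overlapping rays share their edges.
The graph is planar, because far from $W$ the rays form $n$ disjoint parallel bundles.
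Direct the edges of color $i$ away from $v_i$, and set
\[
F_i(\vect y)\coloneqq R+\langle \vect y,\vect u_i\rangle\ \ (\vect y\in W),\qquad F_i(v_i)\coloneqq0,\qquad F_i(v_j)\coloneqq R\ \ (j\ne i).
\]
Condition~\eqref{eq:pot} holds within $W$ because $|\langle\vect u_i,\vect u_j\rangle|<1$ for $i\ne j$, and it holds at the $v_i$ when $R$ is large.
It still holds after we add $\varepsilon\,\rank_i(a)$ to each $F_i(\vect x_a)$, for small $\varepsilon>0$.
Lemma~\ref{lem:pot} now gives edge lengths with $d(v_i,\vect x_a)=F_i(\vect x_a)$.

Attach alternative $a$ to $\vect x_a$ by a pendant edge of length $R+h(p_a)$, and attach voter $i$ to $v_i$ by a pendant edge of length $R+z_i/w_i$.
Then
\[ d(i,a)=3R+c_i(a)/w_i+\varepsilon\,\rank_i(a), \]
which increases strictly along the order of voter $i$.

Do this for all classes with the same $R$ and $\varepsilon$, and identify the copies of each voter.
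A path from a voter to an alternative through another voter has length at least $5R-O(1)$, so for large $R$ the distances are unchanged.
Each class after the first adds a planar graph and $n$ edges, and (F1) gives the bound.
\end{proof}

\begin{theorem}\label{thm:small}
Every profile with $n\le3$ or $m\le4$ is planar.
There are non-planar profiles with $m=5$, and there are non-planar profiles with $n=4$.
\end{theorem}
\begin{proof}
Every vector in $\mathbb Q^3$ is quadratic.
So for three voters, Lemma~\ref{lem:sheet} applies with $c_i=\rank_i$ and $s=1$.

Place four alternatives at the vertices of a regular tetrahedron on the unit sphere.
Their inner products with a vector of $\mathbb R^3$ can be any four numbers with sum zero.
Hence all $24$ orders occur on the sphere.

For $m=5$ we use the argument of Chepoi et al.~\cite{CEV}.
Take ten voters such that each pair of alternatives is the top pair of one of them.
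In a representing network, assign each vertex to its nearest alternative, breaking ties by a fixed order.
The five regions are connected by (F3).
If $x$ ranks $a$ first and $b$ second, then by (F3) a shortest path from $x$ to $b$ stays within the regions of $a$ and $b$, and it meets both.
Thus the regions form a $K_5$ minor.

The claim for $n=4$ follows from Theorem~\ref{thm:random} below.
\end{proof}

\section{Profiles with a fixed number of voters}\label{sec:voters}

We now show that the three coordinates in Lemma~\ref{lem:sheet} are essentially all that a surface offers.
The tool is a count of the cells of an arrangement of balls.
For planar graphs, Browne and Chang~\cite{BrCh} prove a depth-sensitive bound of this kind.
We include a proof because we need the dependence on $g$.
Its first step is standard for Voronoi diagrams in embedded graphs.

\begin{lemma}\label{lem:balls}
Given $S\ge1$ balls in a network on $\Sigma_g$, classify the vertices by the set of balls that contain them.
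There are at most $(4g+2)S^3$ classes.
\end{lemma}
\begin{proof}
After subdividing edges and adding vertices and very long edges, we may assume that the network triangulates $\Sigma_g$.
Each vertex $w$ orders the balls by their center's distance from $w$ minus their radius, with ties broken by a fixed order.
The balls containing $w$ form an initial segment of this order.
Let $T_e(w)$ be the set of balls that precede the ball $e$ at $w$.
By (F3), the vertices at which $e$ comes first among a given set of balls induce a connected or empty subgraph.

\emph{Three balls.}
Color each vertex by the first of three given balls.
At most $4g+2$ triangles have all three colors: insert a vertex into each such triangle, contract the color classes, and apply (F2).

\emph{Two balls.}
Fix $e\ne e'$.
Call an edge $ww'$ \emph{mixed} if $e$ precedes $e'$ at $w$ and $e'$ precedes $e$ at $w'$, and give it the \emph{label} $T_e(w)\cup T_{e'}(w')$.
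Joining the midpoints of mixed edges across triangles yields disjoint closed curves.
If there are any, they cut $\Sigma_g$ into two connected parts and each borders both, so there are at most $g+1$ curves.

Suppose that two mixed edges of a triangle have different labels.
By symmetry, say that they are $ww'$ and $w''w'$, and that a ball $e''$ lies only in the label of $w''w'$.
Then the first of $e,e',e''$ at the vertices $w,w',w''$ is $e,e',e''$, respectively.
Hence the label changes at most $(S-2)(4g+2)$ times along the curves, and there are at most $(S-1)(4g+2)$ labels.

\emph{One ball.}
Fix $e$.
Form an auxiliary graph on the sets of balls by joining $L$ to $L\cup\{e'\}$ for every $e'\ne e$ and every label $L$ of the pair $e,e'$.
It has at most $(S-1)^2(4g+2)$ edges.
For an edge $ww'$ of the network, add the members of $T_e(w')\setminus T_e(w)$ to $T_e(w)$ one at a time, in the order of $w'$.
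When $e'$ is added, $ww'$ is mixed for $e,e'$, and the current set is its label.
So $T_e(w)$ is connected to $T_e(w)\cup T_e(w')$ in the auxiliary graph, and likewise so is $T_e(w')$.
Since the network is connected, all sets $T_e(w)$ lie in one component.
There are therefore at most $1+(S-1)^2(4g+2)$ of them.

Every proper initial segment is some $T_e(w)$.
The number of classes is thus at most $1+S+S(S-1)^2(4g+2)\le(4g+2)S^3$.
\end{proof}

For an integer $1\le K\le m$, the \emph{$K$-cells} are the elements of $\{0,\dots,K-1\}^n$.
Alternative $a$ \emph{occupies} the cell with coordinates $\lfloor K\,\rank_i(a)/m\rfloor$.
This cell is determined by membership in $nK$ balls around the voters, so
\begin{equation}\label{eq:cells}
\text{a profile of genus $g$ occupies at most $(4g+2)n^3K^3$ cells.}
\end{equation}
The cell of an alternative leaves at most $2m/K$ choices for each of its ranks, so
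\begin{equation}\label{eq:count}
\text{at most $t^m(2m/K)^{nm}$ profiles occupy only cells from a given set of $t$ cells.}
\end{equation}
In the rest of this section, constants may depend on $n$.

\begin{theorem}\label{thm:count}
For fixed $n\ge3$, the number of planar profiles with $n$ given voters and $m$ given alternatives is $(m!)^{1+2n/3}\,2^{O(m)}$.
\end{theorem}
\begin{proof}
For the upper bound, let $K=2^j$ satisfy $m^{1/3}\le K<2m^{1/3}$.
Each $2^\ell$-cell splits into $2^n$ cells at the next level.
By~\eqref{eq:cells}, the set of occupied $K$-cells can be chosen, level by level, in at most
\[ \prod_{\ell<j}2^{2^n\cdot 2n^3 8^\ell}=2^{O(m)} \]
ways, and it has size $O(m)$.
By~\eqref{eq:count}, there are at most $m^{m}m^{2nm/3}2^{O(m)}$ planar profiles.

For the lower bound, let $L\coloneqq\lceil m^{1/3}\rceil$ and fix $m$ distinct quadratic polynomials with coefficients in $[L]$.
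Assign them to the alternatives in any of the $m!$ ways, and let $p_a$ be the polynomial of $a$.
Let voter $i$ rank by increasing $p_a(i)$ and break ties arbitrarily.
Every resulting profile is planar by Lemma~\ref{lem:sheet} with $s=1$.

The values $p_a(i)$ lie in $[H]$, where $H\coloneqq3n^2L$.
If the value $k$ occurs $m_k$ times for voter $i$, she can break ties in $\prod_k m_k!\ge m!/H^m$ ways.
The profile determines the assignment, since $\rank_i(a)$ determines $p_a(i)$ and $n\ge3$.
We obtain at least $m!\,(m!/H^m)^n=(m!)^{1+2n/3}2^{O(m)}$ different profiles.
\end{proof}

\begin{theorem}\label{thm:random}
For fixed $n\ge4$ there are $c,C>0$ such that a profile $\ppp$ of $n$ independent uniformly random orders satisfies
\[ c\,m^{1-3/n}\le\gamma(\ppp)\le C\,m^{1-3/n}(\ln m)^{3/n} \]
with probability tending to one as $m\to\infty$.
\end{theorem}
\begin{proof}
Let $K\coloneqq\lceil m^{1/n}\rceil$, so that $m\le K^n\le2^nm$.
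By~\eqref{eq:count} and $m!\ge(m/\mathrm e)^m$, the probability that at most $\delta m$ cells are occupied is at most
\[ 2^{K^n}\bigl(\delta m\,(2\mathrm e/K)^n\bigr)^m\le\bigl(2^{2^n}(2\mathrm e)^n\delta\bigr)^m . \]
This tends to zero for a small constant $\delta$, and~\eqref{eq:cells} gives the lower bound.

Now let $K\coloneqq\lfloor(m/\ln m)^{1/n}\rfloor$ and $k\coloneqq\lceil \mathrm e^3 4^n\ln m\rceil$.
The probability that some cell contains $k$ alternatives is at most
\[ K^n\binom mk(2/K)^{nk}\le m\,\mathrm e^{-2k}=o(1). \]
Assume that this does not happen.
The cells form a grading.
Classify each cell $\vect c$ by its third differences $c_{i+3}-3c_{i+2}+3c_{i+1}-c_i$ for $i\in[n-3]$.
There are at most $(8K)^{n-3}$ classes, and two cells in one class differ by a quadratic vector.
Split the alternatives of each class into at most $k$ parts, each using every cell at most once.
Lemma~\ref{lem:sheet} gives $\gamma(\ppp)\le nk(8K)^{n-3}$, which is the upper bound.
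\end{proof}

\section{The structure of profiles with many voters}\label{sec:upper}

A group of voters is \emph{never-top} if every triple of alternatives has a member that nobody in the group ranks first within the triple.
In such a group, any set of alternatives contains at most two favorites.
Building an order from the top down therefore shows the well-known fact that the group has at most $2^{m-1}$ different orders.

\begin{theorem}\label{thm:structure}
In every profile of genus at most $g$ with $m\ge3$ alternatives, at least half of the voters can be covered by $O(m^8(g+1)^2)$ never-top groups.
The implied constant is absolute.
\end{theorem}

We draw all shortest paths and group voters who are separated by few of them.
Step~2 adapts the packing lemma for lines behind spanning trees of low crossing number, due to Chazelle and Welzl~\cite{CW}, to curves that have endpoints and lie on a surface.

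\begin{proof}
Put $M\coloneqq nm$ and $r\coloneqq\lfloor n/(152\,m^3(g+1))\rfloor$.
If $r=0$, singletons suffice.
So let $r\ge1$, which gives $M/r\le304\,m^4(g+1)$.

\emph{Step 1: A drawing.}
Take a representing network on $\Sigma_g$.
By adding pendant edges of equal length and perturbing the lengths, we may assume that voters and alternatives are distinct leaves and that shortest paths are unique.
Thicken the vertices to disks and the edges to bands.
For each voter $x$ and alternative $a$, draw a simple curve $C_{xa}$ from $x$ to $a$ that runs through the disks and bands of the shortest path in order.
Choose the $M$ curves in general position and with as few crossings as possible.
Then:
\begin{itemize}
\item[(i)] Two curves have at most one common point, endpoints included.
\item[(ii)] If $a\succ_xb$ and $b\succ_ya$, then $C_{xa}$ and $C_{yb}$ are disjoint.
\end{itemize}
Property~(ii) is (F3).
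For~(i), suppose that two curves have two common points.
By uniqueness of shortest paths, they use the same disks and bands between these points.
At least one of the points is a crossing.
Exchanging the two portions and deleting any loops therefore reduces the number of crossings, a contradiction.

The crossings cut the curves into at most $M^2$ \emph{arcs}, which form a connected embedded graph.
We may assume that its faces are disks, since achieving this does not increase the genus.
The distance between two faces is their distance in the dual graph.
Call the last arc of each curve \emph{terminal}.

\emph{Step 2: A set of faces at pairwise distance at least $6r$ has at most $160(M/r)^2$ members.}
Assume that the set has at least two members, and let $f$ be one of them.
The \emph{level} of an arc is the smaller of the distances from $f$ to its two sides.
Arcs that meet at a crossing have levels differing by at most one, and every level below $3r$ occurs.
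Call an arc \emph{near} $f$ if its level is below $3r$.
We claim that more than $r/96$ terminal arcs, or at least $r^2/64$ arcs, are near $f$.
No arc is near two members of the set, so the claim bounds its size by $96M/r+64M^2/r^2\le160(M/r)^2$.

Suppose that at most $r/96$ terminal arcs are near $f$.
Call $s\in\{r,\dots,2r-1\}$ \emph{bad} if, for some $u\in[r]$, more than $u/16$ terminal arcs have their level in $[s-u,s+u]$.
The number of integers in such an interval is at most $3u$, which is less than $48$ times its number of terminal arcs.
A minimal family of these intervals covering the bad values covers no integer more than twice.
Hence fewer than $r$ values are bad, and we fix an $s$ that is not bad.

Let $W(u)$ be the number of arcs with level in $[s-u,s+u]$, and let $k(u)$ be the number of curves containing such an arc.
Each of these arcs is terminal or ends at a crossing with another curve counted by $k(u+1)$.
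By~(i), $W(u)\le k(u+1)^2$.
If $u+1\le r$, then all but at most $(u+1)/16$ of the curves counted by $k(u+1)$ have their terminal arc at a level outside $[s-u-1,s+u+1]$.
Each such curve has an arc of level $s-u-2$ or $s+u+2$.
Therefore
\[ W(u+2)\ge W(u)+\sqrt{W(u)}-(u+1)/16 . \]
Starting from $W(0)\ge1$, induction gives $W(2j)\ge(j+1)^2/16$ whenever $2j\le r$.
Taking $j=\lfloor r/2\rfloor$ proves the claim.

\emph{Step 3: Groups.}
Choose a maximal set of faces at pairwise distance at least $6r$.
Grow a breadth-first forest from them in the dual graph; its depth is less than $6r$.
Draw the forest on the surface, and attach each voter as a leaf to one of her incident faces.
Walk around each tree and divide its voters, in the order met, into consecutive groups of size $r$, where the last group may be smaller.
The number of groups is at most
\[ 160(M/r)^2+n/r=O(m^8(g+1)^2). \]

In a thin neighborhood of each tree, replace the paths from the root to the voters by parallel copies that meet only at the root.
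Since the groups are consecutive, the root can be split into one point per group.
Each group now has a star with one \emph{leg} to each of its voters, and the stars are pairwise disjoint.
A leg crosses fewer than $6r$ arcs and otherwise meets the drawing only at its own voter.

\emph{Step 4: Conflicts.}
A \emph{conflict} for a triple $\{a,b,c\}$ consists of three voters $x,y,z$ of one group whose favorites in the triple are $a,b,c$, respectively.
Repeatedly delete the three voters of a conflict until all groups are never-top.

Fix a triple, and suppose that $q$ conflicts were deleted on its account.
The \emph{figure} of such a conflict is the union of its three legs and the curves $C_{xa},C_{yb},C_{zc}$.
By~(i) and~(ii), the $3q$ curves involved meet only at $a,b,c$.
Say that two figures \emph{clash} if they belong to the same group, or if a leg of one crosses a curve of the other.
At most $qr/6+18qr$ pairs clash, so the clash graph has average degree at most $37r$.
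By Tur\'an's theorem, there are $t\ge q/(38r)$ figures of which no two clash.

These figures meet only at $a,b,c$, and each stays connected when these three points are removed.
They form a $K_{3,t}$ minor, so (F2) gives $q\le152\,r(g+1)$.
In total, at most $3\binom m3\cdot152\,r(g+1)\le n/2$ voters were deleted.
\end{proof}

\section{Existence of profiles with many different orders}\label{sec:lower}

A \emph{pattern} on a set of alternatives is a pair of disjoint, possibly empty lists that together contain exactly this set.
A \emph{shuffle} of the pattern is an order that interleaves the two lists.
We realize shuffles with weighted grids of the kind used to encode matrices in planar distances~\cite{GPPR,AGMW}.

\paragraph{Ladders.}
Suppose that each of the voters $x_1,\dots,x_s$ has a shuffle of the same pattern.
Let $y(x_j,a)$ be $m^j$ times the position of $a$ in the shuffle of $x_j$, with positions counted from one.
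The \emph{ladder} of a list $(a_1,\dots,a_k)$ of the pattern is the grid graph on $[s]\times\{0,\dots,k\}$ with the following lengths.
\begin{itemize}
\item[--] The edge from $(j,i-1)$ to $(j,i)$ has length $y(x_j,a_i)-y(x_j,a_{i-1})\in[m^j,m^{j+1}]$, where $y(x_j,a_0)\coloneqq0$.
\item[--] The edge from $(j,i)$ to $(j+1,i)$ has length $\lambda\coloneqq m^{s+1}$.
\end{itemize}
Call $(j,0)$ the \emph{port} of $x_j$ and $(s,i)$ the \emph{exit} of $a_i$.
Their distance in the ladder is
\begin{equation}\label{eq:ladder}
(s-j)\lambda+y(x_j,a_i).
\end{equation}
Indeed, following row $j$ and then column $i$ gives this length.
Visiting a row with smaller index costs an extra $2\lambda$, and no step between columns is cheaper in a row with larger index.

Draw the two ladders of a pattern on $\aaa$ with their ports facing each other.
Put the alternatives at the exits, and join each voter to her two ports by very long edges of equal length.
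By~\eqref{eq:ladder}, every voter ranks according to her shuffle.
Hence \emph{the shuffles of one pattern form a planar profile}.

The next lemma combines patterns.
Its point is that the number of orders is multiplicative in the numbers of patterns, while the number of handles is additive.

\begin{lemma}\label{lem:wiring}
Let $\rho,\sigma,\tau\ge1$, let $Z\subseteq\aaa$, and let $T_1,\dots,T_\tau\subseteq\aaa\setminus Z$.
Fix $\sigma$ orders of $Z$.
For each $\ell\in[\tau]$, fix $\rho$ \emph{red} patterns on $T_\ell$ and $\rho$ \emph{blue} patterns on $\aaa\setminus(Z\cup T_\ell)$, with repetitions allowed.
Suppose that each voter's order consists, for some $\ell$, of a shuffle of a red pattern for $\ell$, then a shuffle of a blue pattern for $\ell$, and then one of the fixed orders of $Z$.
Then the profile has genus at most $2m\rho(\tau+\sigma)$.
\end{lemma}

\begin{figure}[t]
\centering
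\begin{tikzpicture}[scale=.65]
\foreach \x in {-0.6,0.7} \draw[green!50!black] (\x,-2.6)--(\x,2.6);
\foreach \x in {-1,0.1,1}{
  \draw[red] (\x-2.6,2.6)--(\x,0)--(\x-2.6,-2.6);
  \draw[blue] (\x+2.6,2.6)--(\x,0)--(\x+2.6,-2.6);
  \draw[green!50!black] (\x,0)--(\x,2.6);
  \fill (\x,0) circle (3pt);}
\node at (-3.3,0) {red};
\node at (3.3,0) {blue};
\node at (0,3) {green};
\end{tikzpicture}
\caption{The inside of a junction with three voters. Two green wires from earlier junctions pass through.}
\label{fig:junction}
\end{figure}

\begin{proof}
\emph{The wires.}
Assign a voter who uses the $i$th red and the $j$th blue pattern for $\ell$ to the \emph{junction} $(i-j,\ i+j+30\rho\ell)\in\mathbb R^2$.
The $\rho^2$ junctions with the same $\ell$ form a \emph{block}.
From each voter we draw five directed curves, called \emph{wires}: two red, two blue, and one green.
A wire of color $c$ stays close, in position and direction, to the line through its junction with direction $\vect u_c$, where
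\[ \vect u_\cR\coloneqq(-1,1)/\sqrt2,\qquad \vect u_\cB\coloneqq(1,1)/\sqrt2,\qquad \vect u_\cG\coloneqq(0,1). \]
\begin{itemize}
\item[--] Red wires end within their block, near the point of their line with $j=\rho+\frac12$.
One red wire of a voter passes to the left of all later junctions on the line and of the red wires starting there.
The other passes to their right.
Thus the red wires of a line are nested and arrive in an order $x_s,\dots,x_1,x_1,\dots,x_s$ of their owners.
\item[--] Blue wires are drawn in the same way and end near $i=\rho+\frac12$.
\item[--] Green wires pass through all later junctions on their vertical line and end above the last block.
On each line they keep a fixed left-to-right order, in which voters with the same order of $Z$ are consecutive.
\end{itemize}

Replace each junction by a tiny disk containing a homeomorphic copy of the following picture, which has its own coordinates $(\xi,\eta)$; see Figure~\ref{fig:junction}.
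The voters of the junction lie on the axis $\eta=0$.
Their red wires are rays with directions $(-1,\pm1)$, their blue wires are rays with directions $(1,\pm1)$, and their green wires are rays with direction $(0,1)$.
Green wires from earlier junctions are vertical lines.
The $\xi$-coordinates are chosen to respect the order of the green wires.
On a large circle, we meet the nested red wires, the outgoing green wires, the nested blue wires, and the incoming green wires, in this cyclic order.
This matches the order outside the junction.

Wires of the same color now meet only at a common owner.
Taking the voters, the intersection points, and the wire ends as vertices gives a plane graph, the \emph{wiring}.

\emph{Lengths in the wiring.}
For a vertex at a point $\vect p$ outside the junctions, let $F_c\coloneqq\langle\vect p,\vect u_c\rangle$.
For a vertex inside the junction at $\vect p$, let $F_c\coloneqq\langle\vect p,\vect u_c\rangle+\varepsilon f_c$, where
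\[ f_\cR\coloneqq-\xi+|\eta|/2,\qquad f_\cB\coloneqq\xi+|\eta|/2,\qquad f_\cG\coloneqq\eta . \]
Inside a junction, $(f_\cR,f_\cB,f_\cG)$ changes by a positive multiple of $(\frac32,-\frac12,\pm1)$ along a red edge and of $(-\frac12,\frac32,\pm1)$ along a blue edge.
Along a green edge, $f_\cG$ increases and the other two functions change by at most half as much.
So~\eqref{eq:pot} holds for these edges.
For small $\varepsilon>0$ it also holds for every other edge, because an edge of color $c$ is then nearly parallel to $\vect u_c$.
Use the lengths from Lemma~\ref{lem:pot}.

For a voter $x$ and the end $z$ of a wire of color $c$, define the \emph{excess}
\[ e(x,z)\coloneqq d(x,z)-F_c(z)+F_c(x), \]
with $d$ measured in the wiring (and infinite between components).
By Lemma~\ref{lem:pot}, the excess is zero if $x$ owns the wire and positive otherwise.
Moreover, $e(x,z)>4\rho$ if $z$ is a red or blue end in a block other than that of $x$.
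Indeed, a path between blocks uses a green edge of length at least $27\rho$, along which $F_\cR$ and $F_\cB$ change by at most three quarters of that length.

Put $b_c(x)\coloneqq\kappa_c-F_c(x)$, where $\kappa_\cR\coloneqq0$, $\kappa_\cB\coloneqq2\rho$, and $\kappa_\cG$ is large.
Since $F_\cB(x)-F_\cR(x)=\sqrt2(i-j)+O(\varepsilon)$, every voter satisfies
\begin{equation}\label{eq:base}
b_\cR(x)<b_\cB(x)<b_\cR(x)+4\rho<b_\cG(x).
\end{equation}

\emph{The network.}
At the end of each red or blue line, draw the two ladders of its pattern, with the voters numbered as in the nested order.
One ladder receives the left wires and the other the right wires.
At the end of each green line, draw one ladder for each order of $Z$ used on that line, viewing this order as a pattern with one empty list.
Multiply all lengths in the wiring by $\Lambda$.
Join each wire end $z$, of color $c$, to its owner's port $(j,0)$ by an edge of length
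\[ \Omega+\Lambda(\kappa_c-F_c(z))-(s-j)\lambda, \]
where $s$ and $\lambda$ are those of the ladder.
So far the graph is planar.
Finally, create a vertex for each alternative and join it to all its exits by edges of length $\Omega$.
There are fewer than $2\rho$ green lines, so we add at most $\tau\rho m+2\rho\sigma m$ such edges.
By (F1), the genus is as claimed.

Choose $\Lambda$ large, and then $\Omega$ much larger.
A shortest path from a voter $x$ to an alternative $a$ then uses exactly one edge into a port and one edge out of an exit.
By~\eqref{eq:ladder},
\[ d(x,a)=2\Omega+\min_z\Bigl(\Lambda\bigl(b_{c(z)}(x)+e(x,z)\bigr)+y_z(a)\Bigr). \]
Here $z$ ranges over the wire ends whose ladder has an exit for $a$, the color of $z$ is $c(z)$, and $y_z(a)$ is the value of $y$ in that ladder for $a$ and the owner of $z$.

Exactly one of these ends, say $z_0$, is owned by $x$.
Any other end of the same color has positive excess.
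An end of a different color can occur only if one of the two colors is red, the other is blue, and the end lies in another block.
Its excess is then more than $4\rho$.
By~\eqref{eq:base}, the minimum is therefore attained at $z_0$ when $\Lambda$ is large.
By~\eqref{eq:base} again, $x$ ranks her red alternatives first, her blue alternatives next, and $Z$ last.
Within each part she ranks by her own values of $y$, as required.
\end{proof}

Let $N_g(m)$ be the largest number of different orders in a profile with $m$ alternatives and genus at most $g$.

\begin{theorem}\label{thm:orders}
There are absolute constants $c,C>0$ such that the following hold for $m\ge3$.
\begin{itemize}
\item[(a)] $N_g(m)\le C\,m^8(g+1)^22^m$ for all $g$.
\item[(b)] $N_0(m)\ge\binom m{\lfloor m/2\rfloor}$, and $N_g(m)\ge c\,m^{-4}(g+1)^22^m$ for all $g\le\lfloor m/2\rfloor!/2^{m/2}$.
\item[(c)] $N_g(m)=\min\{m!,(g+1)^22^m\}\cdot2^{o(m)}$ as $m\to\infty$, uniformly in $g$.
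\item[(d)] The largest genus of a profile with $m$ alternatives is $\sqrt{m!/2^m}\cdot2^{o(m)}$.
\end{itemize}
\end{theorem}
\begin{proof}
For~(a), apply Theorem~\ref{thm:structure} to a profile without repeated orders.
The bound on $N_0(m)$ comes from the shuffles of one pattern with lists of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.
It also gives the lower bounds in~(b) and~(c) for $g<4m$, so assume $g\ge4m$ in those parts.

Split a set of size $k$ into two fixed halves and order each half in all ways.
This gives $\pi(k)\coloneqq\lfloor k/2\rfloor!\,\lceil k/2\rceil!$ patterns, whose shuffles partition the $k!$ orders of the set.
Each pattern has at least $2^k/(k+1)$ shuffles, and $k!/2^k\le\pi(k)\le(k+1)!/2^k$.
Now let $|Z|=z$, $m'\coloneqq m-z$, and $k\coloneqq\lfloor m'/2\rfloor$, and use distinct sets $T_\ell$ of size $k$.
For all $\rho\le\pi(k)$, $\tau\le\binom{m'}k$, and $\sigma\le z!$, Lemma~\ref{lem:wiring} gives
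\begin{equation}\label{eq:lower}
N_g(m)\ge\tau\sigma\rho^2\,2^{m-z}/m^2\qquad\text{whenever } g\ge2m\rho(\tau+\sigma).
\end{equation}
Part~(b) follows with $z=0$, $\tau=\sigma=1$, and $\rho=\lfloor g/(4m)\rfloor$.

For~(c) and~(d), let $m$ be large and let $z$ be the least integer with $z!\ge2^m$.
Then $z!\le m2^m$ and $z=o(m)$, so $\binom mz=2^{o(m)}$.
Put $B\coloneqq\pi(k)\binom{m'}k$.
Stirling's formula and $m'!=m!/(\binom mz z!)$ give
\[ B=\sqrt{m'!}\cdot m^{O(1)}=\sqrt{m!/2^m}\cdot2^{o(m)} . \]
By increasing first $\rho$ and then $\tau$, we can make $\rho\tau$ lie between $\frac12\min\{B,g/(4m)\}$ and $\min\{B,g/(4m)\}$.
We may take $\sigma=\tau$, because $\tau\le2^m\le z!$.
Then~\eqref{eq:lower} gives the lower bound in~(c).
The upper bound follows from~(a) and $N_g(m)\le m!$.

The largest genus in~(d) is attained by the profile of all $m!$ orders, so~(a) gives the lower bound.
For the upper bound, fix $Z$ and apply Lemma~\ref{lem:wiring} with $\rho=\pi(m'-k)\le m\,\pi(k)$, $\tau=\binom{m'}k$, and $\sigma=z!=\tau\,2^{o(m)}$.
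This covers all orders whose last $z$ alternatives form the set $Z$, with genus at most $B\,2^{o(m)}$.
Combining the $\binom mz=2^{o(m)}$ choices of $Z$ by (F1) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclude}

Three questions remain open.
First, we have not determined the largest $m$ for which every profile with four voters is planar.
This number is the counterpart of the seven alternatives found by Bulteau and Chen~\cite{BC}.
Second, Theorem~\ref{thm:random} leaves a gap of $(\ln m)^{3/n}$ and concerns random profiles, so the worst-case genus for a fixed number of voters is not settled.
Finally, we do not know the complexity of recognizing planar profiles, even with four voters.

\end{document}
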